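\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\Search}{Search}
\DeclareMathOperator*{\argmin}{argmin}

\title{\LARGE\bf The Helly Number Governs the Hitting Time of Noisy Time-Varying Convex Functions in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown convex function drifts over time, independently of the noise, and in every round its values at $n$ fixed points of $\bR^d$ are observed with independent $\sigma$-sub-Gaussian errors. The hitting time is the number of rounds after which one can name, in each round and with probability $1-a$, a point that is $\epsilon$-optimal among these $n$. The existing bounds for this model grow as $\ln n$. We prove that the relevant quantity is instead the Helly number $h$ of the point set, which is the largest number of its points that are in convex position and have no other point of the set in their hull. Let $a\le 1/8$ and $\epsilon\le\sigma/4$. In every fixed dimension, the largest drift per round that can be tracked is of order $\epsilon^3/(\sigma^2\ln(h/a))$, and below a constant multiple of this drift the minimax hitting time is of order $\sigma^2\epsilon^{-2}\ln(h/a)$. The upper and lower bounds differ by a factor $O(d^4)$, and the lower bounds use Gaussian noise. No bound on the range, slope or curvature of the functions is required. For the integer points of a bounded convex set, a polynomial-time rule attains both bounds with $d+\ln(1/a)$ in place of $\ln(h/a)$ and with absolute constants. This is optimal up to absolute constants in all dimensions whenever the set contains the vertices of a unit cube.
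\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Stochastic time-varying functions, hitting time, convex optimization with noisy evaluations, Helly number, centerpoints, integer grids}

\section{Introduction and Related Work}

Suppose that a decision must be taken repeatedly from a finite set $\X\subset\bR^d$ of $n$ input points, under a cost $f_t$ that is unknown and changes slowly. One would like to follow
\begin{equation}\label{eq:problem}
x_t^*\in\argmin_{x\in\X}f_t(x),\qquad t\in\{1,2,\dots\},
\end{equation}
given one noisy value of $f_t$ at each input point in each round. Yekkehkhany, Feng, Ying and Lavaei \cite{source} measure the difficulty of this task by a \emph{hitting time}: the round from which on the data yield an $\epsilon$-optimal point with confidence $1-a$. For noise of scale $\sigma$ they obtain the bound $O(\sigma^2\epsilon^{-2}\ln(n/a))$, provided the cost changes by at most a small multiple of $\epsilon^3/(\sigma^2\ln(n/a))$ per round. They derive a smaller bound for convex costs and conclude that such costs are learned faster. That bound still grows as $\ln n$, and no lower bound accompanies it. It therefore remained open when convexity shortens the hitting time, and by how much.

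This paper answers the question for every finite set of input points, up to a factor that depends only on the dimension. Call $H\subseteq\X$ a \emph{hole} if every point of $H$ is a vertex of $\conv H$ and $\X\cap\conv H=H$. The largest size $h$ of a hole is the \emph{Helly number} of $\X$. Convexity places no restriction on the values taken on a hole, so the problem is at least as hard as choosing among $h$ unrelated alternatives. Our main result is that in fixed dimension it is no harder: \emph{convexity replaces $\ln n$ by $\ln h$}, both in the hitting time and in the tolerable drift. Table~\ref{tab:results} lists the bounds.

\begin{table}[htb]
\centering
\caption{\label{tab:results}Results of Sections~\ref{sec:general} and \ref{sec:grid} for $a\le1/8$ and $\epsilon\le\sigma/4$. Up to absolute constants, the hitting time bound is $\sigma^2\Gamma/\epsilon^2$ and the corresponding bound on the drift per round is $\epsilon^3/(\sigma^2\Gamma)$.}
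\begin{tabular}{llll}
\toprule
Result & Input points & Type & $\Gamma$\\
\midrule
\cite[Theorem 3]{source} & grid of $n$ points & achievable, bounded noise & $\ln(n/a)$\\
Theorem~\ref{thm:upper} & arbitrary & achievable & $d^4\ln(h/a)$\\
Theorem~\ref{thm:lower} & arbitrary & necessary, Gaussian noise & $\ln(h/a)$\\
Theorem~\ref{thm:grid} & integer points of a convex set & achievable in polynomial time & $d+\ln(1/a)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Motivating Applications}

In parallel simulation, each processor evaluates one configuration of a system, such as a vector of stock or staffing levels, and reports one noisy cost per period. Such costs are often convex in the configuration \cite{zzl}. If demand drifts, old reports become useless, so the number of periods needed for a decision limits the drift that can be followed. Theorem~\ref{thm:grid} shows that the number of periods stays bounded however much the grid of configurations is enlarged or refined.

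In monitoring, the input points are sensor locations or operating conditions that the decision maker does not choose. They need not form a grid, and the function cannot be evaluated between them. Theorems~\ref{thm:upper} and \ref{thm:lower} identify the feature of the layout that matters.

\subsection{Related Work}

\subsubsection{Hitting Times and Drift}
The closest work is \cite[Sections 2.3, 2.4, 3.1 and 3.2]{source}, from which we take the observation model. That paper minimizes a moving or running average. Its bound for convex functions also uses a Lipschitz constant, a lower bound on the gradient and a condition on level sets. We allow any decision rule, and Section~\ref{sec:examples} shows why this is needed: minimizing the average can take order $\ln n$ rounds even when $h=4$. The cubic relation between precision and drift is familiar from \cite{barve,besbes}. Our concern is its coefficient.

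\subsubsection{Selection and Convex Optimization from Noisy Values}
Selecting the best of $n$ unrelated alternatives from equal samples goes back to Bechhofer \cite{bechhofer}. Median elimination \cite{evendar} saves the factor $\ln n$ in the total sample size by evaluating promising alternatives more often, which is not possible when each point supplies one value per round. Adaptive sampling of convex functions has been studied on continuous domains \cite{agarwal}, and on grids for univariate and $L^\natural$-convex functions \cite{zzl}. For fixed samples, Cai, Chen and Zhu \cite{cai} give optimal procedures for the minimizer and minimum of a univariate convex function, and Eckman, Plumlee and Nelson \cite{eckman} use convexity to screen out alternatives. See also \cite{cheng} on the sample complexity of stochastic programs with integer variables. We know of no earlier bound that is independent of $n$ for general multivariate convex functions in the present model.

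\subsubsection{Helly Numbers and Integer Optimization}
Doignon \cite{doignon} proved that the Helly number of $\bZ^d$ is $2^d$, and Hoffman \cite{hoffman} related Helly numbers to holes. Basu and Oertel \cite{centerpoints} use Helly numbers and centerpoints to bound the complexity of optimization with first-order oracles; see also \cite{basu}. Larson et al.\ \cite{larson} minimize convex functions from exact values at integer points by extrapolating along secants. We borrow centerpoints and secant extrapolation from this literature. We also use Macbeath regions \cite{macbeath}, a sampling argument of Clarkson \cite{clarkson}, and halfspace containers \cite{bkms}. Grouping integer points by residues underlies Doignon's bound and appears algorithmically in \cite{der}.

\subsubsection{Adaptive Reuse of Data}
Our rules return to the same observations many times. To limit selection bias they see the data only through added Laplace noise, an idea taken from differential privacy and adaptive data analysis \cite{dwork}.

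\subsection{Contributions}
Section~\ref{sec:general} treats arbitrary input points. The upper bound rests on two constructions. The first shrinks a list of candidates, at a small loss, to a size that depends only on $h$. The second is a recursive search in which precise values are needed only at a few points. A lower bound that matches in fixed dimension follows. Section~\ref{sec:grid} gives a different, efficient rule for integer grids, with the optimal dependence on the dimension. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} states what remains open.

\section{The Hitting Time Analysis for Arbitrary Input Points}\label{sec:general}

Let $\X\subset\bR^d$ have $n\ge2$ points and Helly number $h$. By passing to the affine hull, we assume in this section that $\X$ affinely spans $\bR^d$. The vertices of a $d$-simplex of least positive volume with vertices in $\X$ form a hole, so
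\begin{equation}\label{eq:dh}
2\le d+1\le h\le n .
\end{equation}
Throughout the paper, $a\in(0,1/8]$, and $C,C_0,C_1,\dots$ are absolute constants. The value of $C$ may change from line to line.

\subsection{Time-Varying Convex Functions with Additive Noise}

In round $t$ we observe
\begin{equation}
\widetilde f_t(x)=f_t(x)+N_t(x),\qquad x\in\X .
\end{equation}

\begin{assumption}\label{as:noise}
The variables $N_t(x)$ are independent over $t$ and $x$, and they are $\sigma$-sub-Gaussian: $\bE e^{sN_t(x)}\le e^{s^2\sigma^2/2}$ for all $s\in\bR$.
\end{assumption}

\begin{assumption}\label{as:convex}
The sequence $\{f_t\}$ is deterministic, each $f_t:\conv\X\to\bR$ is convex, and $|f_{t+1}(x)-f_t(x)|\le\Delta$ for all $t$ and all $x\in\X$.
\end{assumption}

Centered noise confined to an interval of length $L_N$, as in \cite{source}, is sub-Gaussian with $\sigma=L_N/2$. A \emph{rule} selects $\widehat x_t\in\X$ from the observations of rounds $1,\dots,t$. It may be randomized, and it knows $\X$, $\sigma$, $\Delta$, $\epsilon$ and $a$.

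\begin{definition}\label{def:hit}
The minimax hitting time $T(\epsilon,a)$ is the least integer $T\ge1$ for which some rule satisfies
\begin{equation}
\bP\Big\{f_t(\widehat x_t)-\min_{x\in\X}f_t(x)\le\epsilon\Big\}\ge1-a,\qquad\forall t\ge T,
\end{equation}
for all functions and noise distributions allowed by Assumptions~\ref{as:noise} and \ref{as:convex}. If there is no such integer, $T(\epsilon,a)=\infty$.
\end{definition}

For upper bounds it suffices to study one round. In the \emph{single-round problem} we observe $y=f+\xi$ on $\X$, where $f$ is convex and the $\xi(x)$ are independent and $\sigma$-sub-Gaussian. We say that \emph{error $\rho$ is achievable} if, for every $\sigma>0$, some rule returns $\widehat x$ with $f(\widehat x)\le\min_\X f+\rho\sigma$ with probability at least $1-a$, for all such $f$ and $\xi$.

\begin{lemma}\label{lem:window}
If error $\rho>0$ is achievable and $\Delta\le\epsilon^3/(8\rho^2\sigma^2)$, then $T(\epsilon,a)\le\lceil4\rho^2\sigma^2/\epsilon^2\rceil$.
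\end{lemma}

\begin{proof}
Let $W=\lceil4\rho^2\sigma^2/\epsilon^2\rceil$ and $t\ge W$. The average of the last $W$ observations is a convex function $\bar f$ plus independent $(\sigma/\sqrt W)$-sub-Gaussian noise. With probability at least $1-a$, the single-round rule returns an $(\epsilon/2)$-optimal point of $\bar f$. Since $|\bar f-f_t|\le(W-1)\Delta/2\le\epsilon/4$ on $\X$, this point is $\epsilon$-optimal for $f_t$.
\end{proof}

\subsection{Reusing a Single Round of Observations}

A point that was selected for its low observed value is likely to carry negative noise. To control this effect, the rule generates \emph{masked copies}
\begin{equation}
y_\alpha(x)=y(x)+b_\alpha\zeta_\alpha(x),\qquad x\in\X .
\end{equation}
Here $b_\alpha>0$ is the scale of copy $\alpha$, and the $\zeta_\alpha(x)$ have density $e^{-|\zeta|}/2$ and are independent of each other and of $y$. The rule reads entries $y_\alpha(x)$ one at a time, choosing each as a function of the earlier readings, and makes no other use of $y$.

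\begin{lemma}\label{lem:mask}
Condition on the readings made up to some moment, and suppose that the reciprocals of the scales of the copies read so far sum to at most $\kappa$. Let $U\subseteq\X$ be a set of $k$ points, determined by these readings, at which copy $\alpha$ has not been read. For every $u\ge1$, with conditional probability at least $1-4e^{-u}$,
\begin{equation}\label{eq:mask}
\Big|\frac1k\sum_{x\in U}\big(y_\alpha(x)-f(x)\big)\Big|\le2\sigma\sqrt{\frac uk}+3\sigma^2\kappa+\frac{3b_\alpha u}{\sqrt k}.
\end{equation}
\end{lemma}

\begin{proof}
The likelihood of the readings given $\xi$ is a product of Laplace densities, one for each distinct entry read. Hence, conditionally, the variables $\xi(x)$ and the unread masks are independent, and the unread masks keep their law. The conditional law of $\xi(x)$ is its original law reweighted by $e^{\phi}$ for some $\kappa$-Lipschitz function $\phi$.

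Let $Z$ and $Z'$ be independent with the original law of $\xi(x)$, and normalize $\phi$ so that $\bE\phi(Z)=0$. By Jensen's inequality and symmetry, $\bE e^{\phi(Z)}\ge1$ and
\[
\bE e^{2\phi(Z)}\le\bE\cosh\big(2\phi(Z)-2\phi(Z')\big)\le\bE\cosh\big(2\kappa(Z-Z')\big)\le e^{4\sigma^2\kappa^2}.
\]
The Cauchy--Schwarz inequality now bounds the conditional moment generating function of $\xi(x)$:
\[
\bE e^{sZ+\phi(Z)}\big/\,\bE e^{\phi(Z)}\le e^{\sigma^2s^2+2\sigma^2\kappa^2}.
\]
By Chernoff's bound, the average of $\xi$ over $U$ exceeds $r>0$ with probability at most $\exp(-kr^2/(4\sigma^2)+2k\sigma^2\kappa^2)$. This is at most $e^{-u}$ for $r=2\sigma\sqrt{u/k}+3\sigma^2\kappa$.

For the masks, $\bE e^{s\zeta}=(1-s^2)^{-1}\le e^{2s^2}$ when $|s|\le1/2$. Taking $s=1/(2\sqrt k)$ shows that their average exceeds $3u/\sqrt k$ with probability at most $e^{1/2-3u/2}\le e^{-u}$. The two lower tails obey the same bounds.
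\end{proof}

\subsection{Geometry of Point Sets without Large Holes}

We use two published results.

\begin{fact}[\cite{hoffman}; see also \cite{averkov}]\label{fact:helly}
If every $h$ or fewer members of a finite family of convex sets have a common point in $\X$, then all members have a common point in $\X$.
\end{fact}

\begin{fact}[Container theorem for halfspaces \cite{bkms}]\label{fact:container}
For every finite $A\subset\bR^d$ and $\nu\in(0,1/2]$, there is a family of at most $(d/\nu)^{Cd}$ subsets of $A$ with the following property. For every halfspace $G$, some member $F$ satisfies $A\cap G\subseteq F$ and $|F\setminus G|\le\nu|A|$.
\end{fact}

For nonempty $A\subseteq\X$ and $p\in\bR^d$, let $\depth_A(p)$ be the minimum of $|A\cap G|/|A|$ over closed halfspaces $G\ni p$. A point of positive depth lies in $\conv A$. A \emph{centerpoint} of $A$ is a point $z\in\X$ with $\depth_A(z)\ge1/h$. One is obtained by applying Fact~\ref{fact:helly} to the hulls of the subsets of $A$ with more than $(1-1/h)|A|$ points, any $h$ of which share a point of $A$. We fix
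\[
\theta=h^{-10}.
\]

The first lemma says that, for many points of $A$, the segment from the point to a centerpoint can be prolonged to a point that is still deep.

\begin{lemma}\label{lem:reflect}
Let $z$ be a centerpoint of $A$, and let $r(v)=z+(z-v)/d$. The set
\[
V(A,z)=\{v\in A:\depth_A(r(v))\ge\theta\}
\]
has at least $|A|/(2h)$ elements.
\end{lemma}

\begin{proof}
Suppose not, and let $E=A\setminus V(A,z)$. Then $|E|>3|A|/4$, and every closed halfspace containing $z$ contains at least $|E|/(2h)$ points of $E$. Let $s=4h^2$, and draw $v_1,\dots,v_{s+1}$ independently and uniformly from $E$.

Call an index essential if deleting its point increases the distance from $z$ to the hull of the sample. By Carath\'eodory's theorem and \eqref{eq:dh}, at most $h$ indices are essential, so $s+1$ is essential with probability at most $h/(s+1)$. If $z\notin\conv\{v_1,\dots,v_s\}$ and $p$ is the point of this hull nearest to $z$, then $s+1$ is essential whenever $\langle v_{s+1}-z,p-z\rangle\le0$. This event has conditional probability at least $1/(2h)$. Therefore
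\[
\bP\big\{z\notin\conv\{v_1,\dots,v_s\}\big\}\le\frac{2h^2}{s+1}<\frac12 .
\]

For each $v\in E$, choose a closed halfspace $G_v\ni r(v)$ with $|A\cap G_v|<\theta|A|$. We have $v\notin G_v$, since otherwise $G_v$ would contain $z$, which lies between $v$ and $r(v)$. The probability that $v_j\in G_{v_i}$ for some distinct $i,j\le s$ is at most $\frac43s^2\theta\le\frac13$. Hence there are points $v_1,\dots,v_s\in E$ whose hull contains $z$ and for which $v_j\notin G_{v_i}$ for all $i$ and $j$.

Write $z$ as a convex combination of at most $d+1$ of these points. Some $v_i$ has weight at least $1/(d+1)$, so $r(v_i)=((d+1)z-v_i)/d$ is also a convex combination of them. They all lie outside $G_{v_i}$, while $r(v_i)\in G_{v_i}$. This is a contradiction.
\end{proof}

The second lemma produces a short list that nearly minimizes every convex function of small range.

\begin{lemma}\label{lem:net}
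Let $S\subseteq\X$ be nonempty, $K=\conv S$ and $\eta\in(0,1/2]$. There is a set $S^\circ\subseteq\X$ that meets $(1-\eta)v+\eta K$ for every $v\in S$ and satisfies
\begin{equation}\label{eq:netsize}
\ln|S^\circ|\le C_0h^2\ln(h/\eta)+\ln(1+\ln|S|).
\end{equation}
\end{lemma}

\begin{proof}
Say that $x$ \emph{serves} $v$ if $x\in(1-\eta)v+\eta K$. Put
\[
\gamma=\eta^2/4,\qquad\pi_0=(2h)^{-1}(1+4d/\gamma)^{-d}.
\]
We show that, for every nonempty $A_0\subseteq S$, some $x\in\X$ serves at least $\pi_0^h|A_0|$ points of $A_0$. Applying this repeatedly to the points not yet served gives $|S^\circ|\le\pi_0^{-h}(1+\ln|S|)$, and \eqref{eq:netsize} follows because $d<h$.

\emph{A chain of clusters.} Given $A_i$, let $z_i$ be a centerpoint of $A_i$, and define the symmetric convex set
\[
M_i=\{w:z_i+w\in K\text{ and }z_i-w\in K\}.
\]
For $v\in V(A_i,z_i)$, both $z_i+(v-z_i)/d$ and $z_i-(v-z_i)/d$ lie in $K$, so $v\in z_i+dM_i$. By the usual volume argument in the linear span of $M_i$, the set $dM_i$ is covered by at most $(1+4d/\gamma)^d$ translates of $(\gamma/2)M_i$. Lemma~\ref{lem:reflect} therefore gives $A_{i+1}\subseteq A_i$ with
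\[
|A_{i+1}|\ge\pi_0|A_i|,\qquad\conv A_{i+1}-\conv A_{i+1}\subseteq\gamma M_i .
\]
Construct $A_0,\dots,A_h$ and $z_0,\dots,z_h$ in this way. Any $h$ of the $h+1$ sets $\conv\{z_i:i\ne j\}$ share one of the $z_i$. By Fact~\ref{fact:helly}, some $x\in\X$ lies in all of them. We claim that $x$ serves every $v\in A_h$.

Translate so that $v=0$. Then $0\in K$, and we must show that $x\in\eta K$. For $i<h$, the points $0,z_{i+1},\dots,z_h$ lie in $\conv A_{i+1}$. Consequently, for every $i\le h$,
\begin{equation}\label{eq:absorb}
z_i+w/\gamma\in K\qquad\text{for all }w\in\conv\{0,z_{i+1},\dots,z_h\}.
\end{equation}
For a representation $x=\sum_i\lambda_iz_i$ as a convex combination, define its \emph{pivot} to be the least $j$ for which $s=\sum_{i\le j}\lambda_i$ is at least $\gamma$.

\emph{Case 1: some representation has $s\le\eta$ at its pivot $j$.} Let $w=\sum_{i>j}\lambda_iz_i$. Since $s\ge\gamma$, \eqref{eq:absorb} applied to $\gamma w/s$ gives $z_i+w/s\in K$ for all $i\le j$. Hence
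\[
x=\sum_{i\le j}\lambda_i(z_i+w/s)\in sK\subseteq\eta K .
\]

\emph{Case 2: every representation has $s>\eta$ at its pivot.} Then every representation puts weight more than $\eta-\gamma\ge\eta/2$ on its pivot. Each index is omitted by some representation, so there are two representations $\lambda$ and $\mu$ with pivots $j<j'$. Split the second as $x=p+w$, where
\[
p=\sum_{i\le j}\mu_iz_i\in\gamma K,\qquad w=\sum_{i>j}\mu_iz_i .
\]
Let $L=\lambda_j/\gamma\ge2/\eta$. By \eqref{eq:absorb},
\[
x+Lw=\sum_{i\ne j}\lambda_iz_i+\lambda_j(z_j+w/\gamma)\in K .
\]
Thus $(1+L)x=(x+Lw)+Lp\in(1+L\gamma)K$. Since $(1+L\gamma)/(1+L)\le1/L+\gamma\le\eta$, we again have $x\in\eta K$.
\end{proof}

\subsection{An Upper Bound in Terms of the Helly Number}

\begin{theorem}\label{thm:upper}
Let $\X\subset\bR^d$ be a finite set with Helly number $h\ge2$, and let Assumptions~\ref{as:noise} and \ref{as:convex} hold. There is an absolute constant $C$ such that, for all $\epsilon>0$ and $a\in(0,1/8]$,
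\begin{equation}
T(\epsilon,a)\le\Big\lceil\frac{Cd^4\sigma^2}{\epsilon^2}\ln\frac ha\Big\rceil
\qquad\text{whenever}\qquad
\Delta\le\frac{\epsilon^3}{Cd^4\sigma^2\ln(h/a)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $D=d^2\ln h+\ln(1/a)$, so that $D\ge1$, and let $\beta=\sigma/\sqrt D$. By Lemma~\ref{lem:window}, it suffices to show that error $Cd\sqrt D$ is achievable.

The rule has two phases. Each phase has its own masked copies, with scales $2^k\beta$ for $k\ge0$. Lemma~\ref{lem:mask} therefore applies at every moment with $\kappa=4/\beta$. For $u\ge D$, it shows that an entry of scale $2^k\beta$ that is read for the first time differs from the true value by at most
\begin{equation}\label{eq:single}
17\cdot2^k\beta u
\end{equation}
with conditional probability at least $1-4e^{-u}$.

\medskip\noindent\textbf{Phase 1: removing the dependence on $n$.}
For a large constant $C_1$, define
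\[
\ell_j=C_1(j+1)h^3,\qquad\eta_j=4^{-j}h^{-3},\qquad u_j=\ell_j+j+3+D,\qquad w_j=17\cdot2^j\beta u_j .
\]
Choose $J\ge1$ with $\ln n\le\ell_J$, and set $S_J=\X$. For $j=J,\dots,1$, do the following.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Read the copy of scale $2^j\beta$ on $S_j$, and keep the points whose readings are within $2w_j$ of the smallest.
\item Let $S_{j-1}$ be the set given by Lemma~\ref{lem:net} for the kept points and $\eta=\eta_j$.
\end{enumerate}
If $\ln|S_j|\le\ell_j$, then \eqref{eq:netsize} gives
\[
\ln|S_{j-1}|\le C_0h^2(4\ln h+j\ln4)+\ln(1+\ell_j)\le\ell_{j-1},
\]
provided $C_1$ is large enough. Thus $\ln|S_j|\le\ell_j$ for all $j$, whatever the readings are.

By \eqref{eq:single}, every reading of every step $j$ is accurate to within $w_j$, except with total probability at most $\sum_{j\ge1}4e^{\ell_j-u_j}\le a/2$. Assume that the readings are accurate. Then a minimizer $v$ of $f$ on $S_j$ is kept, and $f\le f(v)+4w_j$ on the kept points and hence on their hull. By convexity, $S_{j-1}$ contains a point of value at most $f(v)+4\eta_jw_j$. Summing over $j$ yields
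\begin{equation}\label{eq:phase1}
\min_{S_0}f\le\min_\X f+68\beta h^{-3}\sum_{j\ge1}2^{-j}u_j\le\min_\X f+C\sigma\sqrt D,
\qquad\ln|S_0|\le C_1h^3 .
\end{equation}

\medskip\noindent\textbf{Phase 2: searching the remaining list.}
A union bound over $S_0$ would cost a power of $h$. We avoid it by building a precise search out of slightly less precise ones.

For nonempty $A\subseteq\X$, there is a family $\mathcal B(A)$ of at most $h^{C_2d}$ subsets of $A$, each of size at least $\theta|A|/2$, such that
\begin{equation}\label{eq:pieces}
\text{every closed halfspace containing at least $\theta|A|$ points of $A$ contains some $B\in\mathcal B(A)$.}
\end{equation}
Indeed, take the family of Fact~\ref{fact:container} with $\nu=\theta/2$, and retain those complements $A\setminus F$ that have at least $\theta|A|/2$ points. Property \eqref{eq:pieces} follows by applying Fact~\ref{fact:container} to the complementary halfspace.

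Let $I=\lceil C_1h^3\rceil$. A call at recursion level $i\le I$ reads the Phase~2 copy of scale $2^k\beta$, where $k=\lfloor i/(d+1)\rfloor$. With this $k$ and a large constant $C_4$, define for all $i\ge0$
\[
\delta_i=17C_4\,2^k(k+1)\sigma\sqrt D,\qquad
e_i=4\sum_{l\ge i}\Big(\frac d{d+1}\Big)^{l-i}\delta_l,\qquad
\tau_i=e_{i+1}-e_i+2\delta_i .
\]
Since $(d/(d+1))^{d+1}\le\exp(-1)<1/2$, the series converges, and
\begin{equation}\label{eq:recursion}
e_0\le Cd\sigma\sqrt D,\qquad d(e_{i+1}-e_i)=e_i-4(d+1)\delta_i .
\end{equation}

The procedure $\Search(A,I)$ reads all of $A$ and returns a point with the smallest reading. For $i<I$, the procedure $\Search(A,i)$ repeats the following steps on its own working copy of $A$ until that set is empty.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Find a centerpoint $z$ of $A$, and compute $x_B=\Search(B,i+1)$ for every $B\in\mathcal B(A)$.
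\item Read the entries at $z$ and at all the $x_B$. Let $m$ be the smallest reading made so far by this call, not counting its subcalls.
\item If some $x_B$ has a reading of at least $m+\tau_i$, delete that $B$ from $A$. Otherwise delete $V(A,z)$.
\end{enumerate}
It then returns a point whose reading is $m$. The rule outputs $\Search(S_0,0)$.

\emph{Accuracy of the readings.} By Lemma~\ref{lem:reflect} and the choice of $\mathcal B(A)$, each pass deletes at least a fraction $\theta/2$ of the current set, whatever the readings are. A call thus makes at most $1+2\theta^{-1}C_1h^3$ passes. Hence, for a constant $C_3\ge2$, a call at a level below $I$ makes at most $R=h^{C_3d}$ readings and at most $R$ subcalls. A call at level $I$ makes at most $|S_0|\le R^I$ readings. Level $i$ therefore makes at most $R^{2i+1}$ readings in total, and the copy of scale $2^k\beta$ is read at most
\[
R^{2(k+1)(d+1)}\le\exp\big(4C_3(k+1)d^2\ln h\big)
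\]
times. Apply \eqref{eq:single} with $u=C_4(k+1)D$ to each entry of this copy when it is first read, and sum over $k$. If $C_4$ is large enough, then with probability at least $1-a/2$ every reading at every level $i$ is accurate to within $\delta_i$.

\emph{Correctness.} On this event we show, by downward induction on $i$, that every call $\Search(A,i)$ returns a point of $\X\cap\conv A$ whose value is at most $\min_Af+e_i$. At level $I$ this holds because $2\delta_I\le e_I$. Let $i<I$. All points read by the call lie in the hull of its input. We claim that each point $v$ satisfies
\begin{equation}\label{eq:deleted}
f(v)\ge m+\delta_i-e_i
\end{equation}
at the moment it is deleted. This suffices, because $m$ never increases, every point is eventually deleted, and the returned point has value at most $m+\delta_i$.

If $v$ is deleted as a member of $B$, the induction hypothesis gives
\[
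f(v)\ge f(x_B)-e_{i+1}\ge m+\tau_i-\delta_i-e_{i+1}=m+\delta_i-e_i .
\]
Otherwise $v\in V(A,z)$, and $f(x_B)\le m+\tau_i+\delta_i$ for all $B\in\mathcal B(A)$. The point $r(v)$ has depth at least $\theta$. By \eqref{eq:pieces}, every closed halfspace containing $r(v)$ contains some $B$, and hence contains $x_B\in\conv B$. It follows that $r(v)$ lies in the hull of the $x_B$, so $f(r(v))\le m+\tau_i+\delta_i$. Also $f(z)\ge m-\delta_i$ and $(d+1)z=v+d\,r(v)$. Convexity and \eqref{eq:recursion} give
\[
f(v)\ge(d+1)f(z)-d\,f(r(v))\ge m-(2d+1)\delta_i-d\tau_i=m+3\delta_i-e_i .
\]
This proves \eqref{eq:deleted}.

With probability at least $1-a$ both phases succeed. By \eqref{eq:phase1} and \eqref{eq:recursion}, the output then has value at most $\min_\X f+Cd\sigma\sqrt D$.
\end{proof}

The number of input points enters the proof only through the number of steps in Phase~1, whose losses form a convergent series. Phase~2 pays only for the iterated logarithm of the list size, which is $O(\ln h)$ by \eqref{eq:phase1}. We make no claim that this rule is computationally efficient.

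\subsection{A Matching Lower Bound in Fixed Dimension}

\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:upper}, for every $\Delta\ge0$,
\begin{equation}
T(\epsilon,a)\ge\frac{\sigma^2}{20\epsilon^2}\ln\frac ha .
\end{equation}
If $\epsilon\le\sigma/4$ and $\Delta\ge80\epsilon^3/(\sigma^2\ln(h/a))$, then $T(\epsilon,a)=\infty$. Both statements hold even if the noise is known to be Gaussian with variance $\sigma^2$.
\end{theorem}

\begin{proof}
Let $H$ be a hole of size $h$, and let $g(x)$ be the squared Euclidean distance from $x$ to $\conv H$. Then $g=0$ on $H$ and $g>0$ on $\X\setminus H$. We first choose $M>0$ so that $Mg+w$ extends from $\X$ to a convex function for every $w:\X\to[-2\epsilon,0]$ that vanishes outside $H$. It is enough to find, at each point of $\X$, an affine function that equals $Mg+w$ there and is at most $Mg+w$ on the rest of $\X$.

At $x\notin H$, use the tangent plane of $Mg$. It lies below $Mg$, and on $\conv H$ it is at most $-Mg(x)$, which is below $-2\epsilon$ for large $M$. At $v\in H$, choose an affine function $\psi_v$ with $\psi_v(v)=0$ and $\psi_v\le-1$ on $H\setminus\{v\}$, and use $w(v)+2\epsilon\psi_v$. This is at most $w$ on $H$, and at most $Mg$ on $\X\setminus H$ for large $M$.

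Fix a round $t$, and suppose that a rule succeeds in this round with probability at least $1-a$ on every admissible instance. For $v\in H$ and $r\le t$, define on $\X$
\[
f^v_r=Mg-s_r\mathbf 1_{\{v\}},\qquad s_r=\max\{0,\,2\epsilon-(t-r)\Delta\},
\]
and keep the function constant after round $t$. Assumption~\ref{as:convex} holds, and $v$ is the only $\epsilon$-optimal point in round $t$. Let $\bP_v$ be the law of the first $t$ observations under Gaussian noise, and let $\bP_0$ be their law for the constant sequence $Mg$. Put
\begin{equation}\label{eq:chi}
\chi=\frac1{\sigma^2}\sum_{r=1}^ts_r^2\le\frac{4\epsilon^2}{\sigma^2}\min\big\{t,\lceil2\epsilon/\Delta\rceil\big\},
\end{equation}
where $2\epsilon/0=\infty$.

The likelihood ratio $d\bP_v/d\bP_0$ has second moment $e^\chi$ under $\bP_0$. By the Cauchy--Schwarz inequality, $(1-a)^2\le e^\chi\,\bP_0\{\widehat x_t=v\}$. Summing over $v\in H$ gives
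\[
\chi\ge\ln h+2\ln(7/8)\ge\tfrac12\ln h .
\]
For $v\ne v'$, the Kullback--Leibler divergence between $\bP_v$ and $\bP_{v'}$ is $\chi$. The Bretagnolle--Huber inequality gives
\[
2a\ge\bP_v\{\widehat x_t\ne v\}+\bP_{v'}\{\widehat x_t=v\}\ge\tfrac12e^{-\chi},
\]
so $\chi\ge\ln(1/(4a))\ge\frac13\ln(1/a)$. Together these bounds yield $5\chi\ge\ln(h/a)$, and \eqref{eq:chi} implies
\begin{equation}\label{eq:necessary}
\min\big\{t,\lceil2\epsilon/\Delta\rceil\big\}\ge T_0:=\frac{\sigma^2}{20\epsilon^2}\ln\frac ha .
\end{equation}
This proves the first statement. Under the hypotheses of the second, $T_0\ge2$ and $2\epsilon/\Delta\le T_0/2$. Then $\lceil2\epsilon/\Delta\rceil<T_0$, so \eqref{eq:necessary} fails for every $t$.
\end{proof}

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:noise} and \ref{as:convex} hold, with $\epsilon\le\sigma/4$ and $a\le1/8$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
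\item For fixed $d$, the supremum of the drifts $\Delta$ with finite hitting time is $\Theta\big(\epsilon^3/(\sigma^2\ln(h/a))\big)$. Under the drift condition of Theorem~\ref{thm:upper}, $T(\epsilon,a)=\Theta\big(\sigma^2\epsilon^{-2}\ln(h/a)\big)$.
\item Fix $\epsilon$, $\sigma$ and $a$, and let $\Delta=0$. Over any family of finite sets, of any dimensions, the hitting times are bounded if and only if the Helly numbers are bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and \ref{thm:lower}. For (b), also use $d<h$.
\end{proof}

\begin{remark}\label{rem:nonconvex}
If the functions are only required to be quasi-convex, the proof of Theorem~\ref{thm:lower} applies to $f^v_r=-s_r\mathbf 1_{\{v\}}$ for all $v\in\X$, and gives the same bounds with $n$ in place of $h$. The gain from $\ln n$ to $\ln h$ thus requires convexity of the function. Convexity of its sublevel sets is not enough.
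\end{remark}

\section{The Hitting Time Analysis for Integer Grids}\label{sec:grid}

We now specialize to grids, where the factor $d^4$ can be removed.

\begin{assumption}\label{as:grid}
The set $\X$ consists of all integer points of a bounded convex subset of $\bR^d$.
\end{assumption}

Two integer points that are congruent modulo $2$ have an integer midpoint, so they cannot belong to the same hole. Hence $h\le2^d$, with equality if $\X$ contains a translate of $\{0,1\}^d$. The rule below uses a quantitative form of this observation. Two points that are congruent modulo a large number are joined by a segment with many integer points, and the noise can be averaged along it.

\begin{theorem}\label{thm:grid}
Let Assumptions~\ref{as:noise}--\ref{as:grid} hold, let $\epsilon>0$ and $a\in(0,1/8]$, and put $D=d+\ln(1/a)$. There is an absolute constant $C$ such that
\begin{equation}
T(\epsilon,a)\le\Big\lceil\frac{C\sigma^2D}{\epsilon^2}\Big\rceil
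\qquad\text{whenever}\qquad
\Delta\le\frac{\epsilon^3}{C\sigma^2D}.
\end{equation}
Given the moving average, the rule uses a number of arithmetic operations and random draws that is polynomial in $n$ and $d$. If $\X$ contains a translate of $\{0,1\}^d$ and $\epsilon\le\sigma/4$, both bounds are optimal up to absolute constants.
\end{theorem}

\begin{proof}
Optimality follows from Theorem~\ref{thm:lower} with $h=2^d$. By Lemma~\ref{lem:window}, it remains to show that error $800\sqrt D$ is achievable.

Let $\beta=\sigma/\sqrt D$, and let $y_j$ be a masked copy of scale $2^j\beta$. Let $J\ge0$ be the least integer with $n\le256^{(J+1)d}$, and set $A_{J+1}=\X$. In step $j=J,\dots,1$, put $q=16^j$. For distinct $v,v'\in A_{j+1}$ with $v\equiv v'\pmod{q^2}$, define the segment
\[
U(v,v')=\big\{v+i(v'-v)/q^2:\ i=0,\dots,q-1\big\}.
\]
By Assumption~\ref{as:grid}, it consists of $q$ points of $\X$. Step $j$ proceeds as follows.
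\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Split $A_{j+1}$ into residue classes modulo $q^2$. In each class, select as its leader a point with the smallest value of $y_j$. Write $c(v)$ for the leader of the class of $v$.
\item Among the segments $U(v,c(v))$ with $v\ne c(v)$, if there are any, select one with the smallest average of $y_j$.
\item Let $A_j$ consist of the leaders and the points of the selected segment.
\end{enumerate}
Finally, output a minimizer of $y_0$ on $A_1$. We have $|A_j|\le2\cdot256^{jd}$ for every $j$. Each step examines at most $n$ segments of at most $16^J\le\sqrt n$ points, which gives the claimed running time.

For $j=J,\dots,0$, condition on all readings of the copies with larger index. They determine $A_{j+1}$. Apply Lemma~\ref{lem:mask}, with $\kappa=2^{-j}/\beta$ and $u=15(j+1)D$, to each point of $A_{j+1}$ and, if $j\ge1$, to every segment $U(v,v')$. There are at most $|A_{j+1}|^2$ such sets, so the total probability of failure is at most
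\[
\sum_{j\ge0}16\cdot256^{2(j+1)d}e^{-15(j+1)D}\le16a\sum_{j\ge0}e^{-3.9(j+1)}\le a .
\]
Outside this event, \eqref{eq:mask} bounds the errors of $y_j$ at single points and in segment averages by, respectively,
\[
w_j=56(j+1)2^j\sigma\sqrt D\qquad\text{and}\qquad w_j'=56(j+1)2^{-j}\sigma\sqrt D .
\]

Let $j\ge1$, and let $v$ minimize $f$ on $A_{j+1}$. If $v$ is a leader, then $v\in A_j$. Otherwise $f(c(v))\le f(v)+2w_j$. The segment $U(v,c(v))$ extends less than a fraction $1/q$ of the way from $v$ to $c(v)$, so by convexity $f\le f(v)+2w_j/q\le f(v)+2w_j'$ on it. The average of $f$ on the selected segment is then at most $f(v)+4w_j'$. In both cases,
\[
\min_{A_j}f\le\min_{A_{j+1}}f+4w_j' .
\]
The final selection loses at most $2w_0$. The total loss is therefore at most
\[
2w_0+4\sum_{j\ge1}w_j'=784\,\sigma\sqrt D .\qedhere
\]
\end{proof}

For the purpose of tracking, a convex function on $\{1,\dots,N\}^d$ thus behaves like $2^d$ unrelated alternatives, for every $N\ge2$.

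\begin{remark}
Theorem~\ref{thm:grid} also covers the continuous setting of \cite[Section 2.4]{source}. Let the $f_t$ be convex and $L$-Lipschitz on a compact convex set $\mathcal D$, and suppose that every point of $\mathcal D$ is within $\epsilon/(2L)$ of the grid $\X=\mathcal D\cap\delta\bZ^d$. An $(\epsilon/2)$-optimal point of $\X$ is then $\epsilon$-optimal on $\mathcal D$. Under the drift condition of Theorem~\ref{thm:grid} at precision $\epsilon/2$, the hitting time is at most $\lceil C\sigma^2\epsilon^{-2}(d+\ln(1/a))\rceil$. This is quadratic in $1/\epsilon$, with no logarithmic factor and no assumption on gradients or level sets.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}

Take $d=2$ and $\Delta=0$, and fix $a\le1/8$ and $\epsilon\le\sigma/4$. By Remark~\ref{rem:nonconvex} and a union bound, the hitting time without convexity has order $\ln n$ for every layout of the input points. With convexity, Corollary~\ref{cor:main} separates the layouts.
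\begin{enumerate}[label=\Roman*.,itemsep=2pt]
\item \textbf{Points on a circle.} Here $h=n$, so the hitting time still has order $\ln n$.
\item \textbf{Random points.} For $n$ independent uniform points in a square, $h=\Theta(\ln n/\ln\ln n)$ with probability tending to one \cite{balogh}. The hitting time then has order $\ln\ln n$.
\item \textbf{A uniform square grid.} Here $h=4$, so the hitting time is bounded in $n$.
\item \textbf{Geometric grids.} By \cite{ambrus}, the grids $\{(2^i,2^j):0\le i,j<N\}$ have $h\le5$, whereas the Helly numbers of $\{(2^i,3^j):0\le i,j<N\}$ tend to infinity. The hitting time is bounded in $N$ for the first family and unbounded for the second.
\end{enumerate}

Minimizing the moving average does not achieve these bounds. Let $\X=\{0,\dots,N\}\times\{0,1\}$, for which $h=4$, and consider the time-invariant convex function
\[
f(x_1,x_2)=2\epsilon\max\{x_2,\ x_1-Nx_2\}.
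\]
The origin is its only $\epsilon$-optimal point, and $f=2\epsilon$ on the entire upper row. Under Gaussian noise, the average of $W$ rounds is minimized at the origin only if
\[
Z\le2\epsilon\sqrt W/\sigma+\min_{0\le i\le N}Z_i,
\]
where $Z,Z_0,\dots,Z_N$ are independent standard normal variables. The minimum is $-(1+o(1))\sqrt{2\ln N}$ in probability. For $W\le\sigma^2\ln N/(4\epsilon^2)$, the probability of success therefore tends to zero as $N$ grows. The rule of Theorem~\ref{thm:grid} succeeds on the same instance with a window that does not depend on $N$.

\section{Conclusion and Future Work}\label{sec:conclusion}

For convex functions observed with independent sub-Gaussian noise on a finite set in fixed dimension, the logarithm of the Helly number determines the order of both the minimax hitting time and the largest drift that can be tracked, when $a\le1/8$ and $\epsilon\le\sigma/4$. For the integer points of a convex set that include a unit cube, the dependence on the dimension is also determined, and a polynomial-time rule attains it.

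For arbitrary input points, a gap of order $d^4$ remains, and we do not know whether any factor depending on $d$ is necessary. Other open problems are to find an efficient rule for arbitrary input points, to allow noise that is correlated across points, and to allow an adversary who chooses the drift after seeing past noise.

\end{document}
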